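# The Size of Formulations for the Stable Set Polytope of a Claw-Free Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a quasi-polynomial, the least size of an extended formulation for the stable set polytope of each claw-free graph. It is governed by one kind of induced subgraph, the line graph of an *eared wall*. If the graph has $n\ge 2$ nodes and $k$ is the largest number of ears which occurs, then the least size lies between $2^{\varepsilon k^{\varepsilon}}$ and $n^{C(k+1)^C\log n}$, where $\varepsilon, C>0$ are absolute constants. Hence a class of claw-free graphs has formulations of quasi-polynomial size if and only if $k$ is polylogarithmic on the class. The same bounds hold for the matching polytope of an arbitrary graph, with eared walls taken as subgraphs.

**Keywords:** *Stable set polytope, extended formulation, claw-free graph, matching, wall.*

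## 1 Introduction

The *stable set polytope* $P(G)$ of a graph $G$ is the convex hull of the incidence vectors $\chi^S$ of the stable sets of $G$. An *extended formulation* of a polytope $P$ is a linear system whose solution set projects onto $P$. Its *size* is its number of inequalities, and $xc(P)$ denotes the least possible size. This number does not increase when we pass to a face or a projection. A formulation is *compact* if its size is polynomial.

A graph is *claw-free* if no node has three mutually nonadjacent neighbours. Line graphs are claw-free, so the polytopes $P(G)$ of claw-free graphs include the matching polytope $P_M(H)$ of every graph $H$. The weighted stable set problem is polynomially solvable for claw-free graphs (Minty [17]). Pulleyblank and Shepherd [19] gave a compact formulation for the distance claw-free graphs, and noted that one for all claw-free graphs would give one for matchings. Yannakakis [24] had excluded symmetric compact formulations for matchings in complete graphs, and Rothvoss [22] later proved that $xc(P_M(K_n))=2^{\Omega(n)}$.

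This leaves the question of *which* claw-free graphs have small formulations. Faenza, Oriolo and Stauffer [9] gave a formulation for all of them, but it contains a matching polytope and may have exponential size. Barahona [2] and Gerards [11] gave compact formulations for *perfect* matchings in planar graphs and in graphs of bounded genus.

We answer the question for every claw-free graph, up to a quasi-polynomial. A *$k$-eared wall* is, roughly, a piece of the hexagonal lattice with $k$ disjoint parity-breaking paths attached to its top row. Let $k(G)$ be the largest $k$ such that the line graph of a $k$-eared wall is an induced subgraph of $G$, or $0$ if there is none. We prove that every claw-free graph on $n\ge2$ nodes satisfies

$$2^{\varepsilon\, k(G)^{\varepsilon}}\ \le\ xc(P(G))\ \le\ n^{C(k(G)+1)^C\log n}. \tag{1}$$

The constants are absolute, and we do not try to optimize them. The bounds do not distinguish polynomial from quasi-polynomial size.

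In Section 2 we show that, in the absence of eared walls, all factor-critical subgraphs can be broken up by deleting few nodes. This uses the polynomial bounds for the graph minor structure theorem due to Gorsky, Seweryn and Wiederrecht [13]. Walls with odd paths attached were used by Reed [20], and by Huynh, Joos and Wollan [15], as obstructions to covering odd cycles. We must also control the parity of the paths inside the wall.

Section 3 gives the lower bound. Some eared walls are planar, so in view of [2] the proof has to exploit uncovered nodes. Its counting step follows Rothvoss [22], in the information theoretic form developed in [3] and [12]. The idea of moving along a chain of nearly equal inputs is from Bar-Yossef et al. [1]. Section 4 gives the upper bound for matchings, and Section 5 transfers it to claw-free graphs.

## 2 Eared Walls

The *elementary wall* of order $r$ has nodes $(i,j)$ for $1\le i\le 2r$ and $1\le j\le r$. Its edges are all pairs $(i,j)(i+1,j)$, and the pairs $(i,j)(i,j+1)$ with $i+j$ even. The two nodes of degree one are deleted. The *rows* are the horizontal paths, and the *bricks* are the boundaries of the finite faces. The *pegs* are the nodes $(2,1),(4,1),\dots,(2r-2,1)$ of the top row. They all have the same colour in the bipartition.

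A *wall* is a subdivision of an elementary wall. A subdivision is *totally odd* if each edge becomes a path of odd length. A *$k$-eared wall* is a totally odd wall together with $k$ disjoint paths of odd length, its *ears*. Each ear joins two pegs and otherwise avoids the wall.

A *blossom* is a 2-connected graph $F$ such that $F-v$ has a perfect matching for each node $v$. Blossoms are not bipartite. We use two elementary facts.

(2) In a blossom, $|N(I)|>|I|$ for each nonempty stable set $I$.

(3) In a 2-connected nonbipartite graph, any two nodes are joined by paths of both parities.

**Theorem 2.1** *For $k\ge1$ there is an integer $z$, bounded by a polynomial in $k$, with the following property. If $H$ has $n$ nodes and contains no $k$-eared wall, then there is a set $Z$ of at most $z$ nodes such that, for every blossom $F\subseteq H-Z$, some set $Z_F$ of at most $z$ nodes leaves no blossom with more than $n/2$ nodes in $F-Z_F$.*

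Call a connected subgraph of $H$ *heavy* if it has more than $n/2$ nodes. A subgraph $F$ is *$\theta$-robust* if $F-X$ has a heavy component whenever $|X|\le\theta$. These components define a tangle, and we state the results we need in terms of them.

A graph is *$g$-almost embeddable* if it is the union of a graph $G_0$, drawn in a surface of Euler genus at most $g$, and at most $g$ disjoint *vortices*. Each vortex meets $G_0$ in *boundary nodes* $v_1,\dots,v_s$, which lie in this order around an empty disc of its own. It has a path decomposition $B_1,\dots,B_s$ with $v_j\in B_j$ and $|B_j|\le g$.

**(A)** (Grid theorem [4], in the tangle form of [16].) For each $r$ there is a $\theta$, polynomial in $r$, such that every $\theta$-robust $F$ has a wall of order $r$ with the following property. If $|X|<r$, then every row which misses $X$ lies in the heavy component of $F-X$.

**(B)** (Local structure theorem [21], with the bounds of [13].) For each $t$ there are $\theta$ and $g$, polynomial in $t$, such that if $H$ is $\theta$-robust, then one of the following holds.

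- (B1) $H$ has a $K_t$ minor such that, if $|X|<t$, then every branch set which misses $X$ lies in the heavy component of $H-X$.
- (B2) There are a set $Z$ of at most $g$ nodes and a $g$-almost embeddable graph $T\supseteq H[V(T)]$ with $V(T)\subseteq V(H)\setminus Z$. No component of $H-Z-V(T)$ is heavy, and the neighbours in $V(T)$ of each such component form a clique of $T$ of size at most $g$.

**(C)** (Geelen et al. [10].) For each $\ell$ there is a $t>8\ell+2$, polynomial in $\ell$, such that a graph with a $K_t$ minor satisfies one of the following.

- It has an *odd* $K_\ell$ minor, that is, $\ell$ disjoint properly 2-coloured trees, each two joined by a monochromatic edge.
- After deleting some set $X$ of fewer than $8\ell$ nodes, a bipartite block meets every branch set which misses $X$.

**(D)** (Geelen et al. [10].) For any node set $S$, either there are $k$ disjoint paths of odd length with both ends in $S$, or at most $2k-2$ nodes meet all such paths.

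Let $W$ be a wall in a connected graph $F$. A *panel* is a subwall formed by consecutive rows and columns and disjoint from the perimeter of $W$. For a panel $A$, let $O(A)$ be the component of $F-V(A)$ which contains the rest of $W$. A brick of $A$ is *inner* if it misses the perimeter of $A$. The panel is *exposed* if each of its inner bricks has a neighbour in $O(A)$.

The first lemma adapts an argument of Grohe [14].

**Lemma 2.2** *Suppose that (B2) holds, and that $W$ is given by (A) in a connected subgraph $F$ of $H-Z$. There is an $h$, polynomial in $g$, such that no panel of order at least $h$ is exposed.*

**Proof:** Suppose that $A$ is exposed and has order at least $h$. Cut it into a $q\times q$ array of connected tiles, with $q=\Omega(h/g)$, so that each tile contains an inner brick and meets more than $g$ rows. The tiles and $O(A)$ are the branch sets of a minor consisting of a grid and a universal node.

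No branch set lies inside a component of $H-Z-V(T)$. Indeed, if $X$ is the neighbour set of that component in $V(T)$, then every branch set meets the heavy component of $F-X$. So every branch set meets $V(T)$. Since these sets $X$ are cliques, $T$ has the same minor. Delete the nodes of $T$ outside the branch sets. Within each branch set, contract edges of $G_0$ as long as one of their ends is not a boundary node.

In each vortex disc draw a new path $u_1,\dots,u_s$. Join $u_j$ to $v_j$ if $v_j$ survives, and join a new hub to all the $u_j$. A remaining old node of the surface graph which is not a boundary node is an entire branch set. It therefore is, or is adjacent to, a node of the universal branch set. Thus all nodes of the surface graph are within distance three of a set of at most $g+1$ nodes.

A graph of Euler genus $g$ and diameter $d$ has treewidth $O((g+1)d)$ [7]. So the surface graph has treewidth $O(g^2)$. Adding the surviving nodes of $B_j$ to each bag containing $u_j$ gives a tree decomposition of width $O(g^3)$ which also covers the vortices. The $q\times q$ grid has treewidth $q$, so $q=O(g^3)$. □

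**Lemma 2.3** *Let $h$ be sufficiently large. Let $W$ be a wall in a blossom $F$, with no exposed panel of order $h$. If the order of $W$ is a sufficiently large constant times $hr^2$, then $F$ has a totally odd wall $W^*$ of order $r$. Moreover, each panel of order $s$ in $W^*$ meets at least $s$ rows of $W$.*

**Proof:** For a panel $A$ let $K(A)=F-O(A)$, and let $L(A)$ be the block of $K(A)$ containing $A$. Then $K(A)$ meets $W$ only in $A$. Disjoint panels have disjoint graphs $K(A)$, and $A\subseteq A'$ implies $L(A)\subseteq L(A')$.

Suppose that $A$ has order $h$ and that $L(A)$ is bipartite. Choose three *exits* near the middles of three sides of $A$. Let $Y$ be the set of nodes of $A$ joined to the three exits by paths in $K(A)$ which share only their first node. Deleting two nodes from $A$ cuts off only parts of bricks close to those nodes. So by Menger's theorem, $Y$ contains all degree three nodes of inner bricks. Choose an inner brick $B$ with no neighbour in $O(A)$. We claim:

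(4) $Y\cap V(B)$ contains nodes of both colours.

Let $w\in V(B)\setminus Y$, and let $Q$ be the subdivided edge containing $w$. Some two nodes $x,y$ separate $w$ from the exits in $K(A)$. The ends of $Q$ are in $Y$, so $x$ and $y$ lie on $Q$, on opposite sides of $w$. Choose them so that the subpath $xQy$ is maximal.

If $x\notin Y$, then $x$ has such a pair $x',y'$ of its own, with $y'$ on the side of $y$. By maximality $y'$ lies strictly between $x$ and $y$. But then $\{x',y\}$ separates $w$ from the exits, contrary to maximality. Hence $x\in Y$, and likewise $y\in Y$. The component of $K(A)-\{x,y\}$ containing $w$ meets $A$ only in the interior of $xQy$. It has no neighbour in $O(A)$, so it is a component of $F-\{x,y\}$. As $F$ is 2-connected, it lies in $L(A)$.

Suppose that the nodes $x_1,\dots,x_p$ of $Y\cap V(B)$ are all black. Then there is such a component $D_i$ between each two consecutive ones. By (2), applied to its black nodes if it has any, $D_i$ has more white nodes than black. The white nodes of all the $D_i$ now form a stable set $I$ with $|N(I)|\le |I|$. This contradicts (2) and proves (4).

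In any wall, widely spaced rows and columns give a coarse wall of order $r+4$. With a spacing proportional to $d$, we can place disjoint panels of order $d$ around its nodes of degree three and around the middles of its subdivided edges. Let $h'=O(hr)$ be large enough that this can be done with $d=h$ inside a panel of order $h'$.

If $L(A')$ is nonbipartite for every panel $A'$ of order $h'$, take a coarse wall in $W$ with $d=h'$. By (3), we can reroute each subdivided edge inside its own $L(A')$ so that it becomes odd.

Otherwise some $L(A')$ is bipartite. Take a coarse wall inside $A'$ with $d=h$. By (4), we can move each node of degree three, within its own $L(A)$, to a node having the colour prescribed by the elementary wall.

In both cases an interior subwall of order $r$ is totally odd. The coarse wall is unchanged outside the panels, which gives the last assertion. □

**Lemma 2.4** *Let $W^*$ be a totally odd wall of order $200k^2$ in a graph $F$ with no $k$-eared wall. Then there are a panel $W_1$ of order $10k$ and a set $Z'$ of fewer than $6k$ nodes outside $W_1$ such that the block of $F-Z'$ containing $W_1$ is bipartite.*

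**Proof:** Place $12k$ disjoint panels $W_i$ of order $10k$ side by side in the middle rows of $W^*$. Let $S_i$ consist of the neighbours in $W^*-V(W_i)$ of the pegs of $W_i$. These nodes have a single colour. An odd path of $F-V(W_i)$ with ends in $S_i$ extends to an ear of $W_i$. So by (D), a set $Z_i$ of at most $2k-2$ nodes outside $W_i$ meets all such paths.

Each $Z_i$ meets at most $2k-2$ panels. Hence there are three panels, say $W_1,W_2,W_3$, which all miss $Z'=Z_1\cup Z_2\cup Z_3$.

Suppose that the block in question is not bipartite. By (3), two nodes of $W_1$ are joined in $F-Z'$ by a path whose parity disagrees with the colouring of $W^*$. It has a disagreeing subpath $Q$ which meets $W_1\cup W_2\cup W_3$ exactly in its ends. Then $Q$ misses one of the three panels. Call this one $W_c$ and the others $W_a,W_b$.

Delete $V(W_c)\cup Z'$ from $F$, and add a node $\omega$ adjacent to $S_c\setminus Z'$. What remains of $W^*$, together with $\omega$, is bipartite. Any two of $S_c,W_a,W_b$ were joined by at least $|Z'|+2$ disjoint paths through the upper rows. So $\omega$, $W_a$ and $W_b$ lie in one block of this bipartite graph. After adding $Q$ their block is nonbipartite, so by (3) there is an odd cycle through $\omega$. This gives an odd path with ends in $S_c$ which misses $W_c$ and $Z_c$, a contradiction. □

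**Proof of Theorem 2.1:** We first note the following. If $U$ is a bipartite block of $F-X$, then each blossom of $F-X$ lies in another block. So for some $X'\supseteq X$ with $|X'|\le|X|+1$, the blossom misses the component of $F-X'$ containing $U-X'$. If that component is heavy, then the blossom has fewer than $n/2$ nodes.

An odd clique minor of order $|V(J)|+3|E(J)|$ contains a totally odd subdivision of any graph $J$ of maximum degree three. To see this, use one tree for each node, route each edge through two trees of its own, and correct its parity by a detour through a third. Hence $H$ has no odd $K_\ell$ minor for some $\ell=O(k^2)$. Take $t$ from (C), and $\theta,g$ from (B). We may assume that $H$ is $\theta$-robust, since otherwise deleting at most $\theta$ nodes leaves no heavy subgraph.

If (B1) holds, let $Z$ be the set $X$ of (C). The first paragraph shows that $Z_F=\emptyset$ will do.

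If (B2) holds, take its set $Z$, and let $F\subseteq H-Z$ be a blossom. As before, we may assume that $F$ is robust enough for (A) to give a wall $W$ of any desired polynomial order. Lemmas 2.2, 2.3 and 2.4 now give $W_1$ and $Z'$. The panel $W_1$ meets at least $10k$ rows of $W$, so it meets the heavy component of $F-X'$ whenever $|X'|\le 6k$. By the first paragraph we may take $Z_F=Z'$. □

## 3 Complicated Faces

**Theorem 3.1** *There is an $\varepsilon>0$ such that $xc(P_M(H))\ge 2^{\varepsilon k^\varepsilon}$ whenever $H$ contains a $k$-eared wall.*

We use Yannakakis' theorem [24] in the following form. For any polytope $P$ there are at most $xc(P)+1$ nonnegative functions on $P$ such that the slack of every valid inequality is a nonnegative combination of them.

### 3.1 A Flow System

Fix $m\ge1$. Let $\Gamma$ be the square grid with coordinates from $0$ to $80m+60$, the second coordinate increasing downwards. Its *root* is $(0,0)$. For $1\le c\le4m+2$ and $1\le u\le 2m+3$, the *stations* are the nodes

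$$t_c=(20c,0),\qquad n_{cu},\,s_{cu}=(20c,\,20u\mp5),\qquad w_{cu},\,e_{cu}=(20c\mp5,\,20u).$$

The stations $t,s,w$ have sign $+1$, and the stations $n,e$ have sign $-1$. The stations $w_{1u}$ are the *terminals*. The $t_c$ are paired in an arbitrary way by $2m+1$ *ears*. We call $m$ of the ears *working* and the others *spare*.

Let $U$ be the number of nodes of $\Gamma$. A *flow* assigns $f_a\in\{0,\dots,U\}$ to each orientation $a$ of each edge, $g_j\in\{0,1\}$ to each ear, and $y_p\in\{0,1\}$ to each station. At every node $v$ we require

$$f(\delta^{in}(v))-f(\delta^{out}(v))+\sum_{j\ni v}g_j+[v\text{ is the root}]=\mathrm{sign}(v)\,y_v, \tag{5}$$

where the right hand side is zero if $v$ is not a station.

**Lemma 3.2** *If $k$ is at least a suitable polynomial in $m$, then the matching polytope of any $k$-eared wall has a face which projects onto the convex hull of the flows, for some pairing of the $t_c$.*

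**Proof:** Choose $2m+1$ ears of the wall, and pair the $t_c$ in the way that their ends are paired along the top row. Replace each arc of $\Gamma$ by $U$ arcs of unit capacity. Represent the root and each ear end by an entering half-arc, and each station by a leaving or entering half-arc according to its sign.

Replace a node incident with $d$ arcs by $d$ concentric clockwise circuits. Continue each arc as a radial directed path across all of them. Any set consisting of equally many entering and leaving arcs can be linked by disjoint directed paths in this gadget. Indeed, starting at a suitable point of the circle, match the arcs as parentheses, and let enclosing pairs use deeper circuits.

Now split each node $v$ of a gadget into an edge $v^-v^+$, with entering arcs at $v^-$ and leaving arcs at $v^+$. End the half-arcs of the stations and the root at new pendant nodes. Without the ears, this gives a plane bipartite graph $J$ of maximum degree three and of size polynomial in $m$. Each ear becomes an additional edge between two nodes $v^-$ on the outer face. The matchings which cover every node, except possibly the pendant nodes of stations, form a face. It projects onto the convex hull of the flows.

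Take an orthogonal grid drawing of $J$ of polynomial size, and magnify it by a constant factor. This gives a subdivision of $J$ in an elementary wall, in which we may choose the colour of each branch node. Give the colour of the pegs to the side of $J$ containing the nodes $v^-$, and the other colour to the other side. Join the $4m+2$ outer nodes to their pegs, in order, through the upper rows. Thus the eared wall contains a totally odd subdivision of $J$ and its ears. Discarding all other edges, and requiring the subdividing nodes to be covered, again gives a face. □

Let $B$ be a set of nodes of $\Gamma$ which misses the root. Let $\sigma$ be a $0,1$ vector of even weight on the stations outside $B$. Suppose that each ear has both ends or neither end in $B$. Summing (5) over the nodes outside $B$, modulo two, shows that every flow satisfies

$$f(\delta(B))+\sum_{\sigma_p=0}y_p+\sum_{\sigma_p=1}(1-y_p)\ \ge\ 1. \tag{6}$$

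### 3.2 Wires

A *wire* consists of a working ear and two routes, leading from the ends of the ear to two different terminals. The route from $t_c$ to $w_{1u}$ goes down to $(20c,20u)$ and then left. Its stations are

$$t_c,\ n_{c1},\ s_{c1},\ \dots,\ n_{cu},\ w_{cu},\ e_{c-1,u},\ w_{c-1,u},\ \dots,\ w_{1u}.$$

The stations divide the wire into *links*, which we regard as node sets. The ear is a link with two nodes. The ear and the links through a point $(20c,20u)$ are *inner*, and the others are *outer*. Each station of the wire is in one inner link and, unless it is a terminal, in one outer link. Except for the ear, the two ends of a link have opposite signs.

We consider sets of wires with distinct ears and distinct terminals. Their routes meet only at *crossings*, where two inner links pass through the same point $(20c,20u)$. The *square* of a crossing consists of the nodes differing from this point by at most $7$ in each coordinate.

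Each wire will have a *state* in $\{0,\dots,7\}$. In states $0,1,2$ none of its stations is *marked*. In states $3,4,5$ all are marked. In states $6,7$ only its two terminals are marked.

Given states in $\{0,\dots,6\}$, we define an inequality (6). The set $B$ is the union of

- the inner links of wires in state $2$,
- the outer links of wires in state $5$,
- the squares of crossings at which both links have states in $\{1,2,3\}$.

The vector $\sigma$ indicates the marked stations outside $B$. Each wire contributes an even number of these, so the inequality is valid.

Given states in $\{0,\dots,7\}$ and an odd set $T$ of terminals not used by the wires, we define a flow. The vector $y$ indicates the marked stations and $T$. The *regions* are

- the inner links of wires in state $2$ or $3$, except those which cross another such link,
- the outer links of wires in state $5$ or $6$,
- the squares of crossings at which both links have states in $\{1,2,3,4\}$.

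We require that no flow enters or leaves any region.

Such a flow exists. A square contains at most one other region, namely a link in its interior, and apart from this the regions are well separated. So the part of $\Gamma$ outside all regions is connected, and so is each square with its inner region removed. Put $g_j=1$ on the ear of each wire in state $3$, and $g_j=0$ on the other working ears. Every region is then balanced. The remaining net demand is $|T|-1$ plus two for each wire in a state at least $4$. This is even and at most $2m+2$, so the spare ears can supply it. Now route an acyclic flow within each part.

We fix the choice so that it depends only on $y$ and the list of regions. In particular, a wire in state $0$ may be omitted, both from an inequality and from a flow. A wire in state $7$ may be omitted from a flow if its terminals are added to $T$.

**Lemma 3.3** *Take an inequality and a flow defined by the same wires. Suppose that each wire with state $i$ in the inequality has state $i$ or $i+1$ in the flow. Then the slack is $|T|-1$.*

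**Proof:** Every outer link and square used in $B$ is a region. An inner link used in $B$ is a region unless it crosses a link whose state in the flow is $2$ or $3$. In that case the whole square is used in $B$. So $B$ is a union of regions, and $f(\delta(B))=0$.

The marks change only from state $2$ to $3$ and from state $5$ to $6$. In both cases the stations concerned lie in $B$. So outside $B$, the vectors $y$ and $\sigma$ differ exactly on $T$. □

### 3.3 Counting

**Proof of Theorem 3.1:** Write the slack of an inequality $I$ at a flow $\Phi$ as $\sum_{i=1}^r a_i(I)\,b_i(\Phi)$, with nonnegative factors. By Lemma 3.2 it suffices to prove that $\ln r=\Omega(m)$.

The pairs of states allowed by Lemma 3.3 form a chain

$$(0,0),\ (0,1),\ (1,1),\ (1,2),\ \dots,\ (6,6),\ (6,7)$$

with $13$ *steps*. Each step changes only the inequality or only the flow.

A *context* is a set of $m-1$ wires, each with a chosen step. It leaves one working ear and a set $D$ of five terminals unused. For each of its wires, an independent fair coin selects one end of the step. Each coin affects only the inequality or only the flow. So we can average $a_i$ and $b_i$ separately over the coins, and retain a factorization of the average slack. We write $\bar a_i,\bar b_i$ for these averages.

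Fix a context. For a pair $Q\subseteq D$, add a wire from the unused ear to $Q$, sending the left end of the ear to the upper terminal, and put $T=D\setminus Q$. Let $v^Q_0,\dots,v^Q_{13}$ be the vectors $(\bar a_i\bar b_i)_{i\le r}$ as this wire moves along the chain. By Lemma 3.3 each has coordinate sum $2$. Let

$$\Delta_Q=\sum_{s=0}^{12}\|v^Q_{s+1}-v^Q_s\|_1.$$

We first show that the sum over the ten pairs satisfies

$$\sum_Q\Delta_Q\ \ge\ \tfrac1{10}. \tag{7}$$

Write $(I,\Phi^Q)$ for the inequality and flow at the start of the chain, and $(I^Q,\Phi)$ for those at the end. Here $I$ and $\Phi$ do not depend on $Q$, and the slack of $I$ at $\Phi$ is $|D|-1=4$. If $Q$ and $Q'$ are disjoint, then $\Phi^{Q'}$ is also the flow having the wire to $Q$ in state $7$ and $T=D\setminus(Q\cup Q')$. So the slack of $I^Q$ at $\Phi^{Q'}$ is $0$.

Call $i$ *good* for $Q$ if $v_0^Q(i)>0$ and $\sum_s|v^Q_{s+1}(i)-v^Q_s(i)|\le v^Q_0(i)/20$. Then $v_s^Q(i)\ge\frac{19}{20}v_0^Q(i)$ for all $s$, so $\bar a_i(I^Q)$ and $\bar b_i(\Phi^Q)$ are positive. Therefore the pairs for which $i$ is good intersect one another, and there are at most four of them.

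For a good $i$, the ratio $\bar b_i(\Phi)/\bar b_i(\Phi^Q)$ is the product of the ratios $v^Q_{s+1}(i)/v^Q_s(i)$ over the steps which change the flow. This is at least $1-\frac1{19}$. The indices which are not good carry at most $20\Delta_Q$ of the sum of $v_0^Q$. Hence

$$\frac{18}{19}\sum_Q\,(2-20\Delta_Q)\ \le\ \sum_Q\ \sum_{i\text{ good for }Q}\bar a_i(I)\,\bar b_i(\Phi)\ \le\ 4\cdot4,$$

and (7) follows.

Now choose a uniformly random set $T$ of three terminals. Assign the other terminals at random, in pairs, to the $m$ working ears. Give each wire a uniformly random step and a coin. For the resulting inequality and flow, choose an index $i$ with probability $a_ib_i/2$.

Condition on everything except the coins and $i$. The coins are independent, so their mutual informations with $i$ sum to at most $\ln r$. For any one wire, the others form a context, and the two distributions of $i$ given its coin are $v^Q_s/2$ and $v^Q_{s+1}/2$. By Pinsker's inequality its mutual information is at least $\|v^Q_{s+1}-v^Q_s\|_1^2/32$.

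Given the context, both $Q$ and $s$ are uniform. So by (7), the expectation of $\|v^Q_{s+1}-v^Q_s\|_1$ is at least $1/1300$. It follows that $\ln r\ge m/(32\cdot1300^2)$. □

## 4 Conditioning and the Matching Problem

Suppose that $\phi_1,\dots,\phi_r$ are nonnegative functions on the vertices of a polytope $P$, and that the slack of each facet is a nonnegative combination of them. Then

$$\{(x,y):\ y\ge0,\ \ (x,y)\in \mathrm{aff}\{(v,\phi(v)):v\text{ a vertex of }P\}\} \tag{8}$$

is an extended formulation of size $r$ [24].

In this section parallel edges are allowed. An *event of order $j$* prescribes, for at most $j$ nodes of $H$, which edge of a matching covers the node, or that no edge does. Let $\mathcal C_j$ be the cone of functions on matchings generated by the indicators of these events.

**Theorem 4.1** *If $H$ has $n$ nodes and contains no $k$-eared wall, then the slack of every valid inequality for $P_M(H)$ lies in $\mathcal C_j$ for some $j\le 1+2z\log_2n$, where $z$ is as in Theorem 2.1.*

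**Proof:** For an induced subgraph $F$, let $\nu(F)$ be its matching number, and put $d_F(M)=\nu(F)-|M\cap E(F)|$. The polytope $P_M(F)$ is defined by nonnegativity, the degree inequalities, and the inequalities $d_{F'}\ge 0$ for the induced blossoms $F'$ of $F$ [6], [18]. So by Farkas' lemma, if $j\ge1$ and all these $d_{F'}$ lie in $\mathcal C_j$, then so does the slack of every valid inequality for $P_M(F)$.

Next let $X\subseteq V(F)$, and suppose that $d_{F'}\in\mathcal C_j$ for all induced blossoms $F'$ of $F-X$. Condition on the set $M_X$ of matching edges meeting $X$. Let $F''$ arise from $F$ by deleting $X$ and the nodes covered by $M_X$. On this event,

$$d_F=d_{F''}+\big(\nu(F)-\nu(F'')-|M_X\cap E(F)|\big),$$

and the term in brackets is a nonnegative constant. Summing over the events gives $d_F\in\mathcal C_{j+|X|}$.

Apply Theorem 2.1 to an induced blossom, and use the last paragraph twice, once with the sets $Z_F$ and once with $Z$. At a cost of $2z$ in the order, we pass to blossoms with at most half as many nodes. The result follows by induction. □

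**Corollary 4.2** *Let $H$ be a simple graph on $n\ge2$ nodes, and let $k$ be the largest number of ears of an eared wall in $H$, or $0$ if there is none. Then*

$$2^{\varepsilon k^\varepsilon}\le \max\{1,xc(P_M(H))\}\le n^{C(k+1)^C\log n}.$$

The formulation (8) given by all events of a fixed order is invariant under the automorphisms of $H$. Moreover, if $H$ has no isolated nodes, then $n\le 2\,xc(P_M(H))$. This yields a converse to the restriction to symmetric formulations in [24].

**Corollary 4.3** *If the matching polytope of a simple graph has a formulation of size $s\ge3$, then it has one of size $2^{(\log_2 s)^{O(1)}}$ which is invariant under the automorphisms of the graph.*

## 5 The Extended Formulation

A *strip structure* of $G$ is a partition of its nodes into *strips* $V_e$, indexed by the edges of a loopless multigraph whose nodes are called *hubs*. For $e=uv$, the strip has two cliques $A_e^u,A_e^v\subseteq V_e$, which may overlap or be empty. For each hub $u$, the set $K_u=\bigcup_e A_e^u$ is a clique. Every edge of $G$ between different strips lies in some $K_u$.

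Let $N_i(v)$ be the set of nodes at distance $i$ from $v$. We use the following consequence of the decomposition theorem of Faenza, Oriolo and Stauffer [8], which follows the work of Chudnovsky and Seymour [5]. There is a constant $c_0$ such that every claw-free graph has a strip structure, possibly with a single strip, in which each component of each $G[V_e]$ has a node $v$ with $\alpha(N_i(v))\le c_0$ for all $i$. The dynamic program of Pulleyblank and Shepherd [19] therefore gives a compact formulation for each $P(G[V_e])$.

Replacing strips by edges and short paths, as we do next, is a standard device [5], [9].

**Theorem 5.1** *There are constants $\varepsilon,C>0$ such that (1) holds for every claw-free graph $G$ on $n\ge2$ nodes.*

**Proof:** The stable set polytope of an induced subgraph is a face of $P(G)$. So the lower bound follows from Theorem 3.1.

For the upper bound, fix a strip structure as above, with at most $2n$ hubs. For $e=uv$, the *type* of a stable set $S$ is the pair $(|S\cap A_e^u|,|S\cap A_e^v|)$. We apply (8) to three families of functions of $S$:

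- the coordinates of $\chi^S$;
- the indicators of events which prescribe $S\cap K_u$ for at most $2j$ hubs, where $j$ is given by Theorem 4.1 for $3n$ nodes and $k=k(G)+1$;
- for each strip and type, the indicator of the type multiplied by each of polynomially many nonnegative functions which generate the slacks of the corresponding face of $P(G[V_e])$. This face is obtained by deleting the end cliques which the type avoids.

There are $n^{O(j)}$ of these functions. It remains to express the slack of each facet $c\cdot x\le\beta$. We may assume that $c\ge0$, and that the facet is not $x(K_u)\le1$ for any hub. Then each $K_u$ is missed by some stable set of weight $\beta$.

For $e=uv$, let $f_e(a,b)$ be the largest weight of a stable set in $V_e$ whose type is at most $(a,b)$. Put

$$\kappa_e=f_e(1,1)+f_e(0,0)-f_e(1,0)-f_e(0,1).$$

An optimal stable set which misses $K_u$ cannot be improved inside $V_e$. So $f_e(1,b)=f_e(0,b)$ for some $b$, and likewise $f_e(a,1)=f_e(a,0)$ for some $a$. Since $f_e$ is monotone, this gives

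$$f_e(a,b)-f_e(0,0)=\begin{cases}\kappa_e\min(a,b)&\text{if }\kappa_e\ge0,\\ |\kappa_e|\max(a,b)&\text{if }\kappa_e<0.\end{cases}$$

Construct a weighted graph $R$ on the hubs as follows. If $\kappa_e>0$, join $u$ and $v$ by an edge of weight $\kappa_e$. If $\kappa_e<0$, join them by a path of two edges, each of weight $|\kappa_e|$. Call the weights $w$, and put $\beta'=\beta-\sum_ef_e(0,0)$. Every matching $M$ of $R$ yields a stable set of weight at least $w(M)+\sum_e f_e(0,0)$. So $w(M)\le\beta'$ is valid for $P_M(R)$.

Conversely, a stable set $S$ gives a matching $M(S)$. If $\kappa_e>0$, take the edge when the type is $(1,1)$. If $\kappa_e<0$ and the type is not $(0,0)$, take the edge of the path at a hub whose end clique $S$ meets, using a fixed rule if it meets both. Then

$$\beta-c(S)=\sum_e\big(f_e(\text{type of }S)-c(S\cap V_e)\big)+\big(\beta'-w(M(S))\big). \tag{9}$$

The sum is generated by the third family of functions. The edge of $M(S)$ at a given node of $R$ is found by inspecting $S$ on at most two cliques $K_u$. So by Theorem 4.1 the last term is generated by the second family, provided that $R$ has no $(k(G)+1)$-eared wall.

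To check this, suppose first that $\kappa_e>0$. Take stable sets attaining $f_e(1,1)$ and $f_e(0,0)$. Since $G$ is claw-free, their symmetric difference induces paths and cycles. The first set has a node in each of $A_e^u$ and $A_e^v$, possibly the same one. These nodes lie in one component, since otherwise exchanging a component would give $\kappa_e\le0$. So $V_e$ contains an induced path from $A_e^u$ to $A_e^v$ with an odd number of nodes, which meets each of the two cliques only at the corresponding end.

If $\kappa_e<0$, the same argument for $f_e(1,0)$ and $f_e(0,1)$ gives such a path with an even number of nodes.

The union of these paths induces in $G$ the line graph of a totally odd subdivision of $R$. A totally odd subdivision of an eared wall is an eared wall with the same number of ears. Hence no eared wall in $R$ has more than $k(G)$ ears. □

**Corollary 5.2** *A class of claw-free graphs has extended formulations of size $2^{(\log n)^{O(1)}}$ for its stable set polytopes if and only if $k(G)\le(\log n)^{O(1)}$ for its $n$-node members $G$.*
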